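\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{{\mathscr R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\CH}[1]{{\mathbb C}_{\rm H}^{#1}}
\newcommand{\lm}{\leqslant^{-}}
\newcommand{\lL}{\leqslant^{\rm L}}
\newcommand{\cL}{{\cal L}}
\newcommand{\cM}{{\cal M}}
\newcommand{\cN}{{\cal N}}
\newcommand{\cS}{{\cal S}}
\newcommand{\diag}{{\rm diag}}
\newenvironment{proof}{\noindent{\bf Proof}\ \ }{\qquad$\Box$\medskip}

\begin{document}

\begin{center}
{\Large Common solutions of the matrix inequalities $BXB^{*}\lm A$ and $BXB^{*}\lm C$, and an inertia version of Finsler's lemma}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small
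\noindent{\bf Abstract.} Let $A$ and $C$ be complex Hermitian matrices of the same size. We determine all inertias of the Hermitian matrices $BXB^*$ that lie below both $A$ and $C$ in the minus partial ordering. They are the integer points of an explicit polygon with at most five sides. More generally, we decide when $BXB^*\lm A$ has a solution for which $BXB^*$ has a given inertia and the partial inertias of $C-BXB^*$ obey given upper bounds. This yields formulas for the minimal rank and inertias of $C-BXB^*$, and a solvability criterion for the mixed system $BXB^*\lm A$, $BXB^*\lL C$. No definiteness, invertibility or range condition is imposed. The main step is a necessary and sufficient condition, valid for every pair of complex Hermitian matrices $G$ and $D$, for the equations $Y^*DY=0$ and $Y^*GY=\diag(I_p,-I_q)$ to have a common solution. For $p+q=1$ this is Finsler's lemma. Finally, we show that finding the maximal rank of a Hermitian common lower bound is NP-hard for three Hermitian matrices, and for four positive definite matrices.

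\medskip
\noindent{\bf Mathematics Subject Classifications:} 15A09; 15A22; 15A24; 15A63; 15B57; 68Q17

\medskip
\noindent{\bf Keywords:} Minus partial ordering; L\"owner partial ordering; shorted matrix; common lower bound; Hermitian pencil; Finsler's lemma; rank; inertia
}

\section{Introduction}

All matrices in this paper are complex, and $\CH{m}$ is the set of $m\times m$ Hermitian matrices. We write $A^*$, $A^\dag$, $r(A)$ and $\R(A)$ for the conjugate transpose, Moore--Penrose inverse, rank and range of $A$. The orthogonal projector onto $\ker A$ is $F_A=I-A^\dag A$. A Hermitian matrix $H$ has $i_+(H)$ positive and $i_-(H)$ negative eigenvalues, and we call the pair $(i_+(H),i_-(H))$ its inertia. Put $J_{p,q}=\diag(I_p,-I_q)$. If the columns of $P$ form a basis of a subspace $\cL$, then $H[\cL]=P^*HP$ is the restriction of $H$ to $\cL$; it is well defined up to congruence. The subspace $\cL$ is $H$-neutral if $H[\cL]=0$.

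\begin{definition}
{\rm Let $Z,A\in\CH{m}$.
\begin{enumerate}
\item[(a)] The minus partial ordering $Z\lm A$ means that $r(Z)+r(A-Z)=r(A)$.
\item[(b)] The L\"owner partial ordering $Z\lL A$ means that $i_-(A-Z)=0$.
\end{enumerate}}
\end{definition}

Let $A,C\in\CH{m}$ and $B\in\C^{m\times k}$ be given, and put
\begin{equation}
\cS=\{\,BXB^*\ |\ X\in\CH{k},\ BXB^*\lm A\,\}. \label{11}
\end{equation}
Tian \cite{T1} parametrized $\cS$ and found the maximal rank and partial inertias of its elements. A single element, a shorted matrix of $A$, attains all three maxima. He also showed that it coincides with the shorted matrix in the L\"owner ordering whenever $BXB^*\lL A$ is solvable.

We ask what happens when the unknown is compared with two different matrices. That is, we study the systems
\begin{align}
&BXB^*\lm A,\qquad BXB^*\lm C, \label{12}\\
&BXB^*\lm A,\qquad BXB^*\lL C, \label{13}
\end{align}
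and the optimization problems
\begin{equation}
\min_{Z\in\cS} r(C-Z),\qquad \min_{Z\in\cS} i_\pm(C-Z). \label{14}
\end{equation}
Two matrices need not have an infimum in the minus ordering, so (\ref{12}) cannot in general be merged into one inequality. Common lower bounds and infima in this ordering were studied by Mitra \cite{Mi1,Mi2}; see also \cite{MBS}. For the L\"owner ordering, Stott \cite{St} parametrized the maximal lower bounds of two matrices, and Tian \cite{T2} solved the analogue of (\ref{14}) under a L\"owner constraint. Connections between shorted operators and the minus ordering in Hilbert space are developed in \cite{CGM}.

We reduce (\ref{12})--(\ref{14}) to one question about two Hermitian forms: which inertias can $G$ have on a $D$-neutral subspace? Theorem \ref{T32} answers it for all $G,D\in\CH{n}$. With $w=\min\{i_+(D),i_-(D)\}$, the equations
\begin{equation}
Y^*DY=0,\qquad Y^*GY=J_{p,q} \label{15}
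\end{equation}
have a common solution $Y\in\C^{n\times(p+q)}$ if and only if
\begin{align}
&p\leqslant i_+(G+tD),\qquad q\leqslant i_-(G+tD)\qquad\mbox{for all }t\in\mathbb R, \label{16}\\
&p\leqslant w+i_+(F_DGF_D),\qquad q\leqslant w+i_-(F_DGF_D), \label{17}\\
&p+q\leqslant w+r(GF_D). \label{18}
\end{align}
The pencil $G+tD$ may be singular and may have any Jordan structure.

Some cases and relatives of this criterion are known.
\begin{itemize}
\item For $p+q=1$ it is the nonstrict form of Finsler's lemma \cite{Fi}, also called the S-lemma with equality.
\item For $q=0$ and $p=w=n/2$ it concerns the strict Riccati inequality. This is the subject of the Kalman--Yakubovich--Popov lemma and, for an indefinite quadratic term, of Barabanov's work \cite{Ba}.
\item Li and Sze \cite{LS} determined the dimensions of the subspaces that are neutral for both forms.
\item The system (\ref{15}) is the single equation $Y^*(G+{\rm i}D)Y=J_{p,q}$. The bilinear analogue $Y^{\top}MY=J$ with $J$ symmetric was studied by Borobia, Canogar and De Ter\'an \cite{BCD} through canonical forms.
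\end{itemize}
We know of no earlier solution of (\ref{15}) for general $p$ and $q$. Our proof uses no canonical form of the pencil. It restricts the pencil to one hyperplane at a time, and controls the restriction by prescribing the zeros of a scalar rational function. For a single Hermitian matrix, this device is familiar from the converse of the interlacing theorem \cite{FP}.

Section 2 collects the lemmas that we need. Section 3 proves the criterion for (\ref{15}). Section 4 gives all inertias of the matrices $BXB^*$ satisfying (\ref{12}). Section 5 proves a more general theorem that also settles (\ref{13}) and (\ref{14}). Section 6 shows that the maximal rank problem is NP-hard for three inequalities, and for four when the given matrices are positive definite.

\section{Preliminary results}

We use the following standard facts; see, e.g., \cite{T3}.

\begin{lemma}\label{T21}
Let $H$ and $J$ be Hermitian, with $J$ nonsingular, and let $P$ have a compatible size. Then
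\begin{align}
i_\pm\begin{bmatrix}H&P\\P^*&J\end{bmatrix}&=i_\pm(J)+i_\pm(H-PJ^{-1}P^*), \label{21}\\
i_\pm\begin{bmatrix}H&P\\P^*&0\end{bmatrix}&=r(P)+i_\pm(H[\ker P^*]). \label{22}
\end{align}
If $\cL$ has codimension $j$, then $i_\pm(H)-j\leqslant i_\pm(H[\cL])\leqslant i_\pm(H)$. A sufficiently small Hermitian perturbation of $H$ does not decrease $i_+(H)$ or $i_-(H)$.
\end{lemma}

\begin{lemma}\label{T22}
Let $H\in\CH{n}$, $0\ne v\in\C^n$ and $H'=H[\ker v^*]$.
\begin{enumerate}
\item[{\rm(a)}] If $v^*\ker H\neq0$, then $i_\pm(H')=i_\pm(H)$.
\item[{\rm(b)}] If $H$ is nonsingular, then $i_+(H')=i_+(H)$ iff $v^*H^{-1}v<0$, and $i_-(H')=i_-(H)$ iff $v^*H^{-1}v>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a) we have $\ker v^*+\ker H=\C^n$. In (b), expanding the matrix $H$ bordered by $v$ in the two ways (\ref{21}) and (\ref{22}) gives $1+i_\pm(H')=i_\pm(H)+i_\pm(-v^*H^{-1}v)$.
\end{proof}

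For a pair $G,D\in\CH{n}$, we write from now on
$$
G_t=G+tD,\qquad w=\min\{i_+(D),i_-(D)\},\qquad \cN=\ker D.
$$
Thus $i_\pm(F_DGF_D)=i_\pm(G[\cN])$ and $r(GF_D)=\dim G\cN$.

\begin{lemma}[Finsler]\label{T23}
If $w\geqslant1$ and $i_+(G_t)\geqslant1$ for all real $t$, then some vector $x$ satisfies $x^*Dx=0$ and $x^*Gx>0$.
\end{lemma}

\begin{proof}
By the Toeplitz--Hausdorff theorem, the points $(x^*Gx,x^*Dx)$ form a convex cone in $\mathbb R^2$. Suppose it misses the ray $\{(\xi,0)\,|\,\xi>0\}$. Separation gives $(\alpha,\beta)\ne0$ with $\alpha\geqslant0$ and $\alpha G+\beta D\lL0$. Since $D$ is indefinite, $\alpha>0$, contrary to the hypothesis.
\end{proof}

\begin{lemma}\label{T24}
For all real $t\ne t'$,
\begin{align}
&i_+(G_t)+i_-(G_{t'})\geqslant w+r(GF_D), \label{23}\\
&i_\pm(G_t)+i_\mp(F_DGF_D)\geqslant r(GF_D). \label{24}
\end{align}
\end{lemma}

\begin{proof}
If $H[\cL]$ is nonnegative definite, then $\dim H\cL\leqslant i_+(H)$, as one sees by factoring out $\ker H$.

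For (\ref{23}), take $H=\diag(G_t,-G_{t'})$ and $\cL=\{(y,y)\,|\,y\in\cN\oplus\cM\}$, where $\dim\cM=w$ and $(t-t')D$ is positive definite on $\cM$. Here $H(y,y)=0$ iff $y\in\cN\cap\ker G$, so $\dim H\cL=w+r(GF_D)$.

For (\ref{24}), take $H=\pm G_t$ and a subspace $\cL$ of codimension $i_\mp(G[\cN])$ in $\cN$ on which $\pm G$ is nonnegative definite.
\end{proof}

The next two lemmas are needed only in Section 5.

\begin{lemma}\label{T25}
Let $G,K,D\in\CH{n}$. Suppose that $Y_1,Y_2\in\C^{n\times d}$ solve $Y^*DY=0$ and that $Y_2^*KY_2$ is nonsingular. Then there is a solution $Y\in\C^{n\times d}$ such that $Y^*KY$ is nonsingular and $i_\pm(Y^*GY)\geqslant i_\pm(Y_1^*GY_1)$.
\end{lemma}

\begin{proof}
After a congruence and possibly a change of sign of $D$, we have $D=\diag(I_\alpha,-I_\beta,0)$ with $\alpha\geqslant\beta$. The solutions are the matrices with block rows $VY'$, $Y'$, $Y''$, where $Y',Y''$ are arbitrary and $V\in\C^{\alpha\times\beta}$ satisfies $V^*V=I_\beta$. The triples $(V,Y',Y'')$ form a connected real analytic manifold. The analytic function $\det(Y^*KY)$ is not identically zero on it, so it is nonzero on a dense set. Choose a point of this set close to a triple representing $Y_1$.
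\end{proof}

\begin{lemma}\label{T26}
Let $H$ be Hermitian, let $p\leqslant i_+(H)$ and $q\leqslant i_-(H)$, and let $\dim\cM=p+q-b$, where $p,q,b\geqslant0$. Then $\cM$ lies in a subspace $\cL$ with $H[\cL]$ congruent to $J_{p,q}$ if and only if
$$
\cM\cap\ker H=0,\qquad i_+(H[\cM])\geqslant p-b,\qquad i_-(H[\cM])\geqslant q-b.
$$
\end{lemma}

\begin{proof}
Necessity follows from Lemma \ref{T21}. Conversely, restrict $H$ to a complement of $\ker H$ containing $\cM$, so that $H$ is nonsingular. Let $H[\cM]$ have inertia $(p',q')$ and nullity $z$. Adjoin $z$ vectors dual to a basis of the kernel of $H[\cM]$. This gives a subspace on which $H$ is nonsingular with inertia $(p'+z,q'+z)$. We have $p'+z=\dim\cM-q'\leqslant p$, and likewise $q'+z\leqslant q$. The missing positive and negative directions can be taken from the $H$-orthogonal complement.
\end{proof}

\section{Solvability of $Y^*DY=0$ and $Y^*GY=J_{p,q}$}

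For $x\in\C^n$ with $Dx\ne0$, let ${\cal H}_x$ be the hyperplane $\ker x^*D$. By Lemma \ref{T22}(b), when $G_t$ is nonsingular, the inertia of $G_t[{\cal H}_x]$ is governed by the sign of the real rational function
$$
\phi_x(t)=x^*DG_t^{-1}Dx.
$$
The following lemma removes real zeros from $\phi_x$ while keeping $x$ neutral.

\begin{lemma}\label{T31}
Let $G$ be nonsingular, $S=G^{-1}D$ and $x_0^*Dx_0=0$. Let $f$ be a monic polynomial of even degree with only real zeros. Assume that $f$ is positive at every real zero of $\det G_t$, and that each zero of $f$ is a zero of $\phi_{x_0}$ of at least the same multiplicity. Then there are real polynomials $g$ and $h$ such that $g$ is monic and positive on $\mathbb R$, $\deg g=\deg f$, $h(S)$ is nonsingular, and $x=h(S)x_0$ satisfies
\begin{equation}
x^*Dx=0,\qquad \phi_x=\frac gf\,\phi_{x_0}. \label{31}
\end{equation}
\end{lemma}

\begin{proof}
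Let $\cal A$ be the algebra of rational functions $\psi(\tau)$ that are finite at $\infty$ and at all complex zeros of $\det G_\tau$. Since $G_\tau=G(I+\tau S)$, the function $\sigma\mapsto\psi(-1/\sigma)$ has no pole on the spectrum of $S$. Denote its value at $S$ by $\psi^\sharp$, and define a linear functional on $\cal A$ by $\ell(\psi)=x_0^*D\psi^\sharp x_0$. If $\det G_t\ne0$, then
$$
\Big(\frac1{t-\tau}\Big)^{\!\sharp}=(I+tS)^{-1}S=G_t^{-1}D,\qquad\mbox{so}\qquad \phi_{x_0}(t)=\ell\Big(\frac1{t-\tau}\Big).
$$
Let $a$ be a zero of $f$ of multiplicity $\mu$. Differentiating in $t$ at $a$ gives $\ell((a-\tau)^{-j})=0$ for $1\leqslant j\leqslant\mu$. Also $\ell(1)=x_0^*Dx_0=0$. By partial fractions,
\begin{equation}
\ell(u/f)=0\quad\mbox{for every polynomial $u$ with }\deg u\leqslant\deg f. \label{32}
\end{equation}

Choose $g$ monic of degree $\deg f$, positive on $\mathbb R$ and coprime to $\det G_\tau$. Put $\rho=g/f\in\cal A$. The function $\rho(-1/\sigma)$ is nonzero on the spectrum of $S$ and positive at its real points; note that $\rho(\infty)=1$. It therefore has an analytic square root near the spectrum that commutes with complex conjugation. Hermite interpolation of this root gives a real polynomial $h$ with $h(S)^2=\rho^\sharp$, and $h(S)$ is nonsingular.

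From $S^*D=DS$ we get $x^*D\psi^\sharp x=\ell(\rho\psi)$ for all $\psi\in\cal A$. Hence $x^*Dx=\ell(\rho)=0$ by (\ref{32}). Moreover, for all but finitely many $t$,
$$
\phi_x(t)-\rho(t)\phi_{x_0}(t)=\ell\Big(\frac{\rho(\tau)-\rho(t)}{t-\tau}\Big).
$$
The argument of $\ell$ has the form $u(\tau)/f(\tau)$ with $\deg u<\deg f$, so the right-hand side vanishes by (\ref{32}).
\end{proof}

\begin{theorem}\label{T32}
Let $G,D\in\CH{n}$, and let $p,q$ be nonnegative integers. Then the equations $Y^*DY=0$ and $Y^*GY=J_{p,q}$ have a common solution $Y\in\C^{n\times(p+q)}$ if and only if {\rm(\ref{16})--(\ref{18})} hold.
\end{theorem}

\begin{proof}
Here ``neutral'' means $D$-neutral. Let $Y$ be a solution and $\cL=\R(Y)$. Then $Y^*G_tY=J_{p,q}$ for all $t$, which gives (\ref{16}). The image of $\cL$ in $\C^n/\cN$ is neutral, so $\cL\cap\cN$ has codimension at most $w$ in $\cL$. This gives (\ref{17}). It also gives (\ref{18}), because $G$ is injective on $\cL$.

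Conversely, assume (\ref{16})--(\ref{18}). It suffices to find a neutral subspace $\cL$ with $i_+(G[\cL])\geqslant p$ and $i_-(G[\cL])\geqslant q$. We use induction on $n$, and may assume $p+q\geqslant1$.

\medskip
\noindent{\it Step 1: reductions.} If $0\ne u\in\cN\cap\ker G$, restrict both forms to a complement of $\C u$. No quantity in (\ref{16})--(\ref{18}) changes, and induction applies.

If $u\in\cN$ and $u^*Gu>0$, both forms split along $\C u\oplus\ker u^*G$. On the second summand, the numbers $i_+(G_t)$, $i_+(G[\cN])$ and $\dim G\cN$ are smaller by one, and the other quantities are unchanged. So the conditions hold there for $(\max\{p-1,0\},q)$. When $p=0$, we use here that (\ref{18}) follows from (\ref{17}). Apply induction and adjoin $u$. The case $u^*Gu<0$ is symmetric.

We may therefore assume that $G[\cN]=0$ and that $G$ is injective on $\cN$. With $s=\dim\cN$, conditions (\ref{17}) and (\ref{18}) become
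\begin{equation}
p\leqslant w,\qquad q\leqslant w,\qquad p+q\leqslant w+s. \label{33}
\end{equation}
In particular $w\geqslant1$, so the neutral vectors span $\C^n$. Replacing $G$ by $-G$ and interchanging $p,q$ if necessary, we assume $p\geqslant1$.

If $s=0$, Lemma \ref{T23} gives a neutral $x$ with $x^*Gx>0$. If $s\geqslant1$, some neutral $x$ has $x^*G\cN\ne0$, and for every such $x$ the inertia of $G[\cN+\C x]$ is $(1,1)$. For $w=1$, the subspace $\cL=\cN+\C x$ is as required in both cases, by (\ref{33}). From now on $w\geqslant2$.

\medskip
\noindent{\it Step 2: hyperplanes that preserve {\rm(\ref{17})} and {\rm(\ref{18})}.} The neutral vectors outside $\cN$ form a smooth real hypersurface $\cal Q$ of dimension $2n-1$. Since $r(D)\geqslant4$, the form $D$ is nonzero on every complex hyperplane. Consequently,
\begin{equation}
\mbox{a proper subspace of $\C^n$ meets $\cal Q$ in real dimension at most }2n-3. \label{34}
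\end{equation}
Call $x\in\cal Q$ {\it admissible} in the following cases:
\begin{itemize}
\item $s=0$ and $x^*Gx>0$;
\item $s\geqslant1$, $x^*G\cN\neq0$, and either $Dx\notin G\cN$ or $\R(D)\subseteq G\cN$.
\end{itemize}
By Lemma \ref{T23} and (\ref{34}), the admissible vectors form a nonempty open subset of $\cal Q$.

Let $x$ be admissible, and mark with a prime the objects obtained by restriction to ${\cal H}_x$. Then $w'=w-1$ and $\cN'=\cN+\C x$. The inertia of $G[\cN']$ is $(1,0)$ if $s=0$ and $(1,1)$ if $s\geqslant1$. In the first case $q\leqslant w-p\leqslant w'$. So $(G',D')$ satisfies (\ref{17}).

The right-hand side of (\ref{18}) for $(G',D')$ is $w+s-\dim\cal K$, where
$$
{\cal K}=\{\,u\in\cN'\ |\ Gu\in\C Dx\,\}.
$$
If $s=0$, then ${\cal K}=0$ because $x^*Gx\ne0=x^*Dx$. Let $s\geqslant1$. Every $u\in\cal K$ satisfies $u^*G\cN=0$, so ${\cal K}\subseteq\cN$. Thus $\dim{\cal K}\leqslant1$, and ${\cal K}=0$ unless $\R(D)\subseteq G\cN$. In that exceptional case $s\geqslant r(D)\geqslant2w$, so $w+s-1\geqslant2w\geqslant p+q$. Hence $(G',D')$ always satisfies (\ref{18}).

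It remains to find an admissible $x$ for which
\begin{equation}
i_+(G_t[{\cal H}_x])\geqslant p,\qquad i_-(G_t[{\cal H}_x])\geqslant q \label{35}
\end{equation}
holds for all real $t$. Induction applied to ${\cal H}_x$ then completes the proof.

\medskip
\noindent{\it Step 3: singular pencils.} Suppose that $\det G_t$ vanishes identically. There is a nonzero polynomial vector $u(t)$ with $G_tu(t)=0$. After dividing by the greatest common divisor of its entries, we have $u(t)\ne0$ for all $t$. Then $Du(t)\ne0$, because $\cN\cap\ker G=0$. By (\ref{34}), the semialgebraic set
$$
\{\,x\in{\cal Q}\ |\ x^*Du(t)=0\mbox{ for some }t\in\mathbb R\,\}
$$
has dimension at most $2n-2$. Some admissible $x$ lies outside it. For this $x$, Lemma \ref{T22}(a) and (\ref{16}) give (\ref{35}) for all real $t$.

\medskip
\noindent{\it Step 4: regular pencils.} Otherwise, we may replace $G$ by some $G_{t_0}$ and assume that $G$ is nonsingular. This changes neither the problem nor the admissible vectors. Let $\Lambda$ be the finite set of real zeros of $\det G_t$. By (\ref{34}), there is an admissible $x_0$ with
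\begin{equation}
x_0^*D\ker G_\lambda\ne0\qquad\mbox{for all }\lambda\in\Lambda. \label{36}
\end{equation}
By Lemma \ref{T22}(a), the vector $x_0$ satisfies (\ref{35}) at each point of $\Lambda$, and hence in a neighborhood of $\Lambda$.

It also satisfies (\ref{35}) for large $|t|$. Indeed, take the sum of a $w'$-dimensional subspace of ${\cal H}_{x_0}$ on which $({\rm sign}\,t)D$ is positive definite and a maximal subspace of $\cN'$ on which $G$ is positive definite. For large $|t|$, the form $G_t$ is positive definite on this sum. Its dimension is $w'+i_+(G[\cN'])\geqslant p$, by Step 2. The negative inertia is treated in the same way.

The inertia of $G_t$ is constant on each component of $\mathbb R\setminus\Lambda$. Call a component {\it tight} if $i_+(G_t)=p$ or $i_-(G_t)=q$ on it. On a component that is not tight, (\ref{35}) holds for every hyperplane. On a tight component, Lemma \ref{T22}(b) shows that (\ref{35}) is equivalent to
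\begin{equation}
\phi_x(t)<0\ \mbox{ if }i_+(G_t)=p,\qquad \phi_x(t)>0\ \mbox{ if }i_-(G_t)=q. \label{37}
\end{equation}
We have just seen that $x_0$ satisfies (\ref{37}) near both ends, finite or infinite, of every tight component. So $\phi_{x_0}$ has an even number of zeros in each of them, counted with multiplicity.

Let $f$ be the monic polynomial with exactly these zeros. By the parity just noted, $f$ is positive on $\Lambda$ and near the ends of every tight component. Let $x=h(S)x_0$ be given by Lemma \ref{T31}. On a tight component, $\phi_x=g\phi_{x_0}/f$ has no zero or pole, and near the ends it has the sign of $\phi_{x_0}$. Thus $x$ satisfies (\ref{37}) throughout every tight component.

We finally check that $x$ inherits the other properties of $x_0$. The matrix $h(S)$ maps $\cN=\ker S$ and each $\ker G_\lambda=\ker(I+\lambda S)$ onto itself. It also satisfies $h(S)^*G=Gh(S)$ and $h(S)^*D=Dh(S)$. Hence (\ref{36}) holds for $x$.

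If $s\geqslant1$, the same identities give $x^*G\cN\ne0$. Moreover, $Dx\in G\cN$ iff $S^2x=0$ iff $S^2x_0=0$ iff $Dx_0\in G\cN$. If $s=0$, every neutral $y$ has $\phi_y(t)=-(y^*Gy)t^{-2}+O(t^{-3})$ as $t\to\infty$, so (\ref{31}) gives $x^*Gx=x_0^*Gx_0>0$. In both cases $x$ is admissible. By (\ref{36}) and (\ref{37}), it satisfies (\ref{35}) for all real $t$.
\end{proof}

\begin{corollary}\label{T33}
As $\cL$ runs over all $D$-neutral subspaces,
\begin{align}
\max_{\cL} i_\pm(G[\cL])&=\mu_\pm:=\min\Big\{\min_{t\in\mathbb R}i_\pm(G_t),\ \ w+i_\pm(F_DGF_D)\Big\}, \label{38}\\
\max_{\cL} r(G[\cL])&=\mu:=\min\Big\{\min_{t\in\mathbb R}r(G_t),\ \ w+r(GF_D),\ \ 2w+r(F_DGF_D)\Big\}. \label{39}
\end{align}
\end{corollary}

\begin{proof}
When $p=0$ or $q=0$, (\ref{18}) follows from (\ref{17}). This proves (\ref{38}). By Theorem \ref{T32}, the maximal rank is $\min\{\mu_++\mu_-,\,w+r(GF_D)\}$. Expand $\mu_++\mu_-$ as a minimum of sums. By Lemma \ref{T24}, every sum other than $r(G_t)$ and $2w+r(F_DGF_D)$ is at least $w+r(GF_D)$.
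\end{proof}

We record two consequences outside the theory of partial orderings.

\begin{corollary}\label{T34}
\begin{enumerate}
\item[{\rm(a)}] Let $M$ be any square matrix and let $J$ be Hermitian. Then $Y^*MY=J$ is solvable if and only if {\rm(\ref{16})--(\ref{18})} hold with $G=(M+M^*)/2$, $D=(M-M^*)/(2{\rm i})$, $p=i_+(J)$ and $q=i_-(J)$.
\item[{\rm(b)}] Let $Q_0,Q_2\in\CH{n}$, $Q_1\in\C^{n\times n}$ and $p,q\geqslant0$. There is an $X\in\CH{n}$ for which $Q_0+Q_1^*X+XQ_1+XQ_2X$ has at least $p$ positive and at least $q$ negative eigenvalues if and only if $p+q\leqslant n$ and, for every real $t$, the matrix
$$
\begin{bmatrix}Q_0&Q_1^*-{\rm i}tI_n\\Q_1+{\rm i}tI_n&Q_2\end{bmatrix}
$$
has at least $p$ positive and at least $q$ negative eigenvalues.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), note that $J$ is congruent to $\diag(J_{p,q},0)$. In (b), write the displayed matrix as $G+tD$, so that $w=n$ and $F_D=0$. Every neutral subspace lies in one of dimension $n$. By the Cayley transform, the graphs of Hermitian matrices $X$ are dense among the latter. The restriction of $G$ to the graph of $X$ is $Q_0+Q_1^*X+XQ_1+XQ_2X$. Now apply Theorem \ref{T32} and the last statement of Lemma \ref{T21}.
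\end{proof}

\section{Common solutions of $BXB^*\lm A$ and $BXB^*\lm C$}

A Hermitian matrix $Z$ has the form $BXB^*$ with $X$ Hermitian iff $\R(Z)\subseteq\R(B)$, and then one may take $X=B^\dag Z(B^\dag)^*$. So we work with $Z$. Let the columns of $U$ and $W$ be bases of
$$
{\cal U}=\R(A)\cap\R(B)\qquad\mbox{and}\qquad{\cal W}={\cal U}\cap\R(C),
$$
respectively. In this section and the next, $n=\dim\cal W$ and
\begin{equation}
\Delta=A^\dag-C^\dag,\qquad G=W^*A^\dag W,\qquad D=W^*\Delta W,\qquad \Gamma=U^*A^\dag W. \label{41}
\end{equation}
Part (a) of the following lemma restates the parametrization in \cite[Theorem 3.2]{T1}.

\begin{lemma}\label{T41}
\begin{enumerate}
\item[{\rm(a)}] The map $Z\mapsto\cL=\R(Z)$ is a bijection from $\cS$ onto the set of subspaces $\cL\subseteq\cal U$ with $A^\dag[\cL]$ nonsingular. If the columns of $P$ are a basis of $\cL$, then $Z=P(P^*A^\dag P)^{-1}P^*$, and $i_\pm(Z)=i_\pm(A^\dag[\cL])$.
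\item[{\rm(b)}] For such a $Z$, put $\cL_0=\cL\cap\cal W$. Then
\begin{equation}
i_\pm(Z)+i_\pm(C-Z)-i_\pm(C)=\dim(\cL/\cL_0)+i_\pm(\Delta[\cL_0]). \label{42}
\end{equation}
In particular, $Z\lm C$ if and only if $\cL\subseteq\cal W$ and $\Delta[\cL]=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \cite{MS}, a Hermitian $Z$ satisfies $Z\lm A$ iff $\R(Z)\subseteq\R(A)$ and $ZA^\dag Z=Z$. Write $Z=PJ^{-1}P^*$ with $J$ Hermitian and nonsingular. The last equation then says that $J=P^*A^\dag P$. This proves (a).

For (b), we expand one block matrix in two ways. Eliminating $J$, and then instead the nonsingular part of $C$, gives
$$
i_\pm(Z)+i_\pm(C-Z)=i_\pm\begin{bmatrix}C&P\\P^*&J\end{bmatrix}
=i_\pm(C)+i_\pm\begin{bmatrix}0&F_CP\\P^*F_C&P^*\Delta P\end{bmatrix}.
$$
Since $P\ker(F_CP)=\cL_0$, formula (\ref{22}) gives (\ref{42}). Adding the two cases of (\ref{42}) gives the last assertion.
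\end{proof}

\begin{theorem}\label{T42}
Let $A,C\in\CH{m}$ and $B\in\C^{m\times k}$. Define $\mu_\pm$ and $\mu$ by {\rm(\ref{38})} and {\rm(\ref{39})} for the pair $G,D$ in {\rm(\ref{41})}. For nonnegative integers $p,q$, the system {\rm(\ref{12})} has a Hermitian solution $X$ such that $BXB^*$ has inertia $(p,q)$ if and only if
\begin{equation}
p\leqslant\mu_+,\qquad q\leqslant\mu_-,\qquad p+q\leqslant\mu. \label{43}
\end{equation}
The maximal partial inertias of $BXB^*$ subject to {\rm(\ref{12})} are $\mu_\pm$, and its maximal rank is $\mu$.
\end{theorem}

\begin{proof}
By Lemma \ref{T41}, the matrices $BXB^*$ in question are exactly the matrices $WYJ_{p,q}Y^*W^*$ with $Y$ a solution of (\ref{15}). Apply Theorem \ref{T32} and Corollary \ref{T33}.
\end{proof}

In contrast to the case $C=A$, the maxima need not be attained together. For example, take $B=I_6$ and
$$
A^{-1}=\diag(-1,2,3,-4,-5,6),\qquad C^{-1}=\diag(-2,3,4,-5,-6,7).
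$$
Then $G_t=\diag(t-1,\,2-t,\,3-t,\,t-4,\,t-5,\,6-t)$, so $\mu_+=\mu_-=2$ and $\mu=3$. There are common lower bounds of inertias $(2,1)$ and $(1,2)$, but none of inertia $(2,2)$.

\section{Ranks and inertias of $C-BXB^*$ subject to $BXB^*\lm A$}

The two numbers in (\ref{42}) are nonnegative, and they measure the failure of $Z\lm C$. We now allow arbitrary upper bounds $a$ and $b$ on them.

\begin{theorem}\label{T51}
Let $A,C\in\CH{m}$ and $B\in\C^{m\times k}$, with the notation of {\rm(\ref{41})}. For nonnegative integers $p,q,a,b$, put
$$
c=\min\{a,b\},\qquad \omega=\min\{i_+(D)+b,\ i_-(D)+a\}.
$$
There is a $Z\in\cS$ of inertia $(p,q)$ such that
\begin{equation}
i_+(C-Z)\leqslant i_+(C)-p+a,\qquad i_-(C-Z)\leqslant i_-(C)-q+b \label{51}
\end{equation}
if and only if all of the following hold:
\begin{align}
&p\leqslant i_+(U^*A^\dag U),\qquad q\leqslant i_-(U^*A^\dag U), \label{52}\\
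&p\leqslant i_+(G_t)+b,\qquad q\leqslant i_-(G_t)+a\qquad\mbox{for all }t\geqslant0, \label{53}\\
&p\leqslant i_+(G_t)+a,\qquad q\leqslant i_-(G_t)+b\qquad\mbox{for all }t\leqslant0, \label{54}\\
&p\leqslant\omega+i_+(F_DGF_D),\qquad q\leqslant\omega+i_-(F_DGF_D), \label{55}\\
&p+q\leqslant\omega+c+r(GF_D), \label{56}\\
&p+q\leqslant\min\{\,c+r(\Gamma),\ \omega+r(\Gamma F_D)\,\}. \label{57}
\end{align}
\end{theorem}

\begin{proof}
The statement is unchanged if we replace $A,C,Z$ by their negatives and interchange $p$ with $q$ and $a$ with $b$. So assume $e=a-b\geqslant0$, whence $c=b$.

Let $Z\in\cS$ have inertia $(p,q)$ and range $\cL$. We first show that (\ref{51}) is equivalent to the following property.
\begin{quote}
$(*)$ There is a subspace $\cM\subseteq\cL\cap\cal W$, of codimension at most $b$ in $\cL$, such that $\Delta[\cM]$ is nonnegative definite of rank at most $e$.
\end{quote}
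Let $j=\dim(\cL/\cL_0)$, and let $(\alpha,\beta)$ be the inertia of $\Delta[\cL_0]$. By (\ref{42}), condition (\ref{51}) says that $\alpha\leqslant a-j$ and $\beta\leqslant b-j$. If $(*)$ holds, then $\cM$ has codimension at most $b-j$ in $\cL_0$, and both inequalities follow from Lemma \ref{T21}. Conversely, diagonalize $\Delta[\cL_0]$. Let $\cM$ be spanned by its kernel, by $\min\{\alpha,\beta\}$ neutral vectors obtained by pairing positive with negative directions, and by as many unused positive directions as possible, up to $e$. The codimension of $\cM$ in $\cL_0$ is $\max\{\beta,\alpha-e\}\leqslant b-j$. This proves the equivalence.

If $p+q\leqslant b$, then $(*)$ holds with $\cM=0$, so $Z$ exists iff (\ref{52}) holds. In this case (\ref{53})--(\ref{57}) are automatic, since $\omega\geqslant b$.

Now let $d=p+q-b>0$. In $(*)$ we may require $\dim\cM=d$. Define matrices of order $n+e$ by
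$$
\widetilde G=\diag(G,0),\qquad \widetilde D=\diag(D,-I_e),\qquad K=\diag(\Gamma^*\Gamma,0).
$$
By Lemma \ref{T26} for the form $A^\dag[{\cal U}]$, the required $Z$ exists iff (\ref{52}) holds and some $Y\in\C^{(n+e)\times d}$ with $Y^*\widetilde DY=0$ satisfies both
\begin{align}
&i_+(Y^*\widetilde GY)\geqslant p-b,\qquad i_-(Y^*\widetilde GY)\geqslant q-b, \label{58}\\
&Y^*KY\ \mbox{ is positive definite.} \label{59}
\end{align}
Here $\cM=\R(WY')$, where $Y'$ consists of the first $n$ rows of $Y$. The equation $Y^*\widetilde DY=0$ can be solved for the last $e$ rows iff $(Y')^*DY'$ is nonnegative definite of rank at most $e$. Condition (\ref{59}) says that $\cM$ has dimension $d$ and meets the kernel of $A^\dag[{\cal U}]$ trivially.

By Lemma \ref{T25}, conditions (\ref{58}) and (\ref{59}) can be met by one solution of $Y^*\widetilde DY=0$ iff each can be met by some solution. We treat them separately, using
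$$
\min\{i_+(\widetilde D),i_-(\widetilde D)\}=\omega-b,\qquad \ker\widetilde D=\cN\oplus0,\qquad \widetilde G+t\widetilde D=\diag(G_t,-tI_e).
$$

Put $p'=\max\{p-b,0\}$ and $q'=\max\{q-b,0\}$. Since $p'+q'\leqslant d$ and zero columns may be appended to $Y$, condition (\ref{58}) can be met iff (\ref{15}) is solvable for $\widetilde G,\widetilde D,p',q'$. For these data, (\ref{16}) becomes (\ref{53}) and (\ref{54}), while (\ref{17}) becomes (\ref{55}). If $p,q\geqslant b$, then (\ref{18}) becomes (\ref{56}). Otherwise both (\ref{18}) and (\ref{56}) follow from (\ref{55}).

Next, (\ref{59}) can be met iff $d$ is at most the number $\mu_+$ of (\ref{38}) for the pair $K,\widetilde D$. Since $K$ is nonnegative definite, (\ref{23}) with $t'=0$ gives $i_+(K+t\widetilde D)\geqslant\omega-b+r(\Gamma F_D)$ for $t\neq0$. So this number is $\min\{r(\Gamma),\,\omega-b+r(\Gamma F_D)\}$, and we obtain (\ref{57}).
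\end{proof}

\begin{theorem}\label{T52}
For all $A,C\in\CH{m}$ and $B\in\C^{m\times k}$, with the notation of {\rm(\ref{41})},
\begin{align}
\min_{Z\in\cS}i_\pm(C-Z)&=i_\pm(C)-\min\Big\{\min_{t\leqslant0}i_\pm(G_t),\ \ i_\mp(D)+i_\pm(F_DGF_D)\Big\}, \label{510}\\
\min_{Z\in\cS}r(C-Z)&=r(C)-\min\Big\{\min_{t\in\mathbb R}r(G_t),\ \ w+r(GF_D),\ \ r(D)+r(F_DGF_D)\Big\}. \label{511}
\end{align}
In particular, the mixed system {\rm(\ref{13})} has a Hermitian solution if and only if
$$
i_-(G_t)\geqslant i_-(C)\ \mbox{ for all }t\leqslant0\qquad\mbox{and}\qquad i_+(D)+i_-(F_DGF_D)\geqslant i_-(C).
$$
\end{theorem}

\begin{proof}
By (\ref{42}), every $Z\in\cS$ satisfies (\ref{51}) with equality for some $a,b\geqslant0$.

For the upper sign in (\ref{510}), conditions (\ref{54}) and (\ref{55}) bound $p-a$ by the minimum on the right-hand side. Take $p$ equal to this minimum, $a=q=0$, and $b$ large. Then $\omega=i_-(D)$, and (\ref{52})--(\ref{55}) hold. So do (\ref{56}) and (\ref{57}), because $r(\Gamma)\geqslant r(G)$ and $r(\Gamma F_D)\geqslant r(GF_D)\geqslant i_+(F_DGF_D)$. Hence the bound is attained. The lower sign is symmetric, and the assertion on (\ref{13}) is the case $\min i_-(C-Z)=0$.

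For (\ref{511}), put $\kappa=r(GF_D)$ and $\nu=r(F_DGF_D)$, and let $\gamma$ be the minimum on its right-hand side. We have $r(C-Z)=r(C)-(p+q-a-b)$. Also $2\omega\leqslant r(D)+a+b$ and $\omega+c\leqslant w+a+b$. Hence (\ref{53})--(\ref{56}) give $p+q-a-b\leqslant\gamma$.

To attain this bound, assume by symmetry that $w=i_-(D)$, and put $e=\max\{\gamma-2w-\nu,0\}$. Then $e\leqslant i_+(D)-i_-(D)$. By (\ref{39}), the maximal rank of $\diag(G,0)$ on the neutral subspaces of $\diag(D,-I_e)$ is
$$
\min\Big\{r(G),\ \ e+\min_{t\ne0}r(G_t),\ \ w+e+\kappa,\ \ 2w+2e+\nu\Big\}.
$$
The last three terms are at least $\gamma+e$, and so is the first if $e=0$. If $e>0$, the Frobenius rank inequality gives
$$
\gamma+e=2\gamma-2w-\nu\leqslant2\kappa-\nu\leqslant r(G).
$$
Thus there is a neutral subspace of dimension $\gamma+e$ on which $\diag(G,0)$ is nonsingular. Project it to $\C^n$ and apply $W$. This gives $\cL\subseteq\cal W$ of the same dimension, with $A^\dag[\cL]$ nonsingular and $r(\Delta[\cL])\leqslant e$. By (\ref{42}), the corresponding $Z$ has $r(C-Z)\leqslant r(C)-\gamma$.
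\end{proof}

Theorem \ref{T51} also lists all inertias of $BXB^*$ subject to (\ref{13}): require $q\geqslant i_-(C)$, and take $b=q-i_-(C)$ and $a$ large.

For matrices with entries in $\mathbb Q({\rm i})$, all these conditions can be evaluated in polynomial time. Indeed, the coefficients of the characteristic polynomial of $G_t$ are rational polynomials in $t$. Their sign patterns on each half-line can be listed in polynomial time \cite{BKR}, and each pattern determines the inertia by Descartes' rule of signs.

\section{Three or more inequalities in the minus partial ordering}

Let $A_1,\dots,A_l\in\CH{m}$, let the columns of $W$ be a basis of $\R(B)\cap\R(A_1)\cap\dots\cap\R(A_l)$, and put $H_j=W^*A_j^\dag W$. By Lemma \ref{T41}(a), the Hermitian matrices $BXB^*$ below all the $A_j$ in the minus ordering correspond to the subspaces on which $H_1,\dots,H_l$ agree and are nonsingular. The rank of the matrix is the dimension of the subspace.

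One further case follows from known results. Li and Sze \cite{LS} proved that $D_1,D_2\in\CH{n}$ have a common neutral subspace of dimension $d$ iff every real linear combination of them has at most $n-d$ positive eigenvalues. If $l=3$ and $A_1$ is nonnegative definite, then $H_1$ is positive definite, so the maximal rank is
\begin{equation}
r(W)-\max\{\,i_+(t_1H_1+t_2H_2+t_3H_3)\ |\ t_j\in\mathbb R,\ t_1+t_2+t_3=0\,\}. \label{61}
\end{equation}
Unless ${\rm P}={\rm NP}$, neither Theorem \ref{T42} nor (\ref{61}) has an efficiently computable analogue with one more matrix.

\begin{theorem}\label{T61}
Given matrices with entries in $\mathbb Q({\rm i})$ and an integer $d$, it is NP-hard to decide whether the matrices have a Hermitian common lower bound of rank at least $d$ in the minus partial ordering. This holds for
\begin{enumerate}
\item[{\rm(a)}] three nonsingular Hermitian matrices;
\item[{\rm(b)}] four positive definite matrices.
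\end{enumerate}
\end{theorem}

\begin{proof}
Take an instance of 3-SAT with variables $y_1,\dots,y_v$ and $s-1$ clauses, each on three distinct variables. Put $d=vs$. Let $T$ be the direct sum of the upper triangular Jordan blocks of order $s$ with eigenvalues ${\rm i},2{\rm i},\dots,v{\rm i}$, and let
$$
D_1=\begin{bmatrix}0&I_d\\I_d&0\end{bmatrix},\qquad D_2=\begin{bmatrix}0&T^*\\T&0\end{bmatrix}=D_1\,\diag(T,T^*).
$$
Denote the standard bases of the two copies of $\C^d$ by $e_{j,h}$ and $f_{j,h}$, where $1\leqslant j\leqslant v$ and $1\leqslant h\leqslant s$.

A common neutral subspace $\cL$ of $D_1$ and $D_2$ has dimension at most $d$. If its dimension is $d$, it equals its own $D_1$-orthogonal complement, and is therefore invariant under $\diag(T,T^*)$. The spectra of $T$ and $T^*$ are disjoint, so $\cL={\cal E}\oplus{\cal E}^\perp$ with $\cal E$ invariant under $T$. Conversely, every such subspace is neutral for both forms. Hence the common neutral subspaces of dimension $d$ are
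\begin{equation}
\cL={\rm span}\big(\{e_{j,h}\,|\,h\leqslant k_j\}\cup\{f_{j,h}\,|\,h>k_j\}\big),\qquad 0\leqslant k_j\leqslant s. \label{62}
\end{equation}

Define a $0$--$1$ matrix $\Phi$ with $2d$ columns as follows.
\begin{itemize}
\item For each $j$, the columns $\Phi e_{j,1}$ and $\Phi f_{j,s}$ are the same unit vector, in a coordinate reserved for $y_j$.
\item For each clause, reserve two coordinates and assign the vectors $(1,0)$, $(0,1)$, $(1,1)$ in them to its three literals. If $\neg y_j$ occurs in clause $h$, its vector is $\Phi e_{j,h+1}$. If $y_j$ occurs in clause $h$, its vector is $\Phi f_{j,h}$.
\item Every remaining column is a unit vector in a coordinate of its own.
\end{itemize}
If $0<k_j<s$ for some $j$, then $\cL$ contains both $e_{j,1}$ and $f_{j,s}$, so $\Phi$ is not injective on $\cL$. Otherwise, read $k_j=s$ as ``$y_j$ is true'' and $k_j=0$ as ``$y_j$ is false''. The literal vectors among the images of the basis (\ref{62}) are then those of the false literals. So $\Phi$ is injective on $\cL$ iff the assignment satisfies every clause.

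In that case, in the basis (\ref{62}) suitably ordered, $(\Phi^*\Phi)[\cL]$ is a direct sum of blocks $[1]$, $[2]$ and $\left[\begin{smallmatrix}1&1\\1&2\end{smallmatrix}\right]$. All their eigenvalues exceed $1/3$. Therefore the following are equivalent:
\begin{enumerate}
\item[(i)] the instance is satisfiable;
\item[(ii)] $\Phi^*\Phi$ is nonsingular on some subspace (\ref{62});
\item[(iii)] $3\Phi^*\Phi-I_{2d}$ is nonnegative definite on some subspace (\ref{62}).
\end{enumerate}

For (a), put $H_1=\Phi^*\Phi+\theta D_1$, $H_2=\Phi^*\Phi-\theta D_1$ and $H_3=\Phi^*\Phi+\theta D_2$. Since $D_1$ and $D_2$ are nonsingular, some $\theta\in\{1,\dots,6d+1\}$ makes all three nonsingular. They agree exactly on the common neutral subspaces of $D_1$ and $D_2$, where they equal $\Phi^*\Phi$. So the matrices $A_j=H_j^{-1}$ have a Hermitian common lower bound of rank at least $d$ iff (ii) holds.

For (b), consider the matrices of order $3d$
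$$
\widehat D_1=\diag(D_1,0),\qquad \widehat D_2=\diag(D_2,0),\qquad \widehat D_3=\diag(3\Phi^*\Phi-I_{2d},\,-I_d).
$$
A $\widehat D_3$-neutral subspace projects injectively to $\C^{2d}$. A subspace of $\C^{2d}$ of dimension $d$ is such a projection iff $3\Phi^*\Phi-I_{2d}$ is nonnegative definite on it. Hence the three forms have a common neutral subspace of dimension $d$ iff (iii) holds. Take an integer $\theta$ exceeding all their absolute row sums, and put $A_j=(\theta I+\widehat D_j)^{-1}$ for $j=1,2,3$ and $A_4=\theta^{-1}I$. These matrices are positive definite, and they have a Hermitian common lower bound of rank at least $d$ iff (iii) holds. Both reductions take polynomial time.
\end{proof}

The complex field enters the proofs through the dimension count in Step 3 of Theorem \ref{T32} and the connectedness argument in Lemma \ref{T25}. We make no claim about the corresponding problems in which the unknown matrices are required to be real.

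\end{document}
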